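# Sharp Limits of Cross-Validation with an Arbitrary Loss for Pointwise and Uniform Conditional Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Causal inference with a continuous treatment uses a conditional density at particular doses, whereas cross-validation controls its error on average over doses. We determine how much of this gap a different validation loss can close. Our lower bounds cover every real-valued loss that does not depend on the data, and they are worst-case over the candidates. First, suppose the truth and $p$ candidates have smoothness $\gamma/2$ in the dose, and some candidate has squared uniform error at most $\varepsilon$. The best squared uniform error that a loss can guarantee is of order $(\varepsilon+\log p/n)^{\gamma/(\gamma+1)}$, and least squares attains it. Second, when choosing between two series cutoffs at one dose, every loss is at best as good as a kernel loss with one fixed bandwidth, so none adapts to unknown smoothness. A tournament of pairwise comparisons avoids both limits, up to a logarithmic factor. We also give a counterexample to the pointwise rate stated by Zhang (2023) for the cross-validated series estimator. The tournament recovers that rate when the learners converge at a polynomial rate slower than the parametric one and $p$ is polynomial in $n$.

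**Keywords:** Cross-Validation; Conditional Density; Oracle Inequality; Scoring Rules; Adaptation; Generalized Propensity Score

**JEL Classification Codes:** C13; C14; C52

## 1 Introduction

Many estimators in economics take a conditional density $f(y|x)$ as an input and evaluate it at a chosen $y$. The leading case is the generalized propensity score of Hirano and Imbens (2004), so we call $y$ the *dose*. With many covariates, the researcher fits several machine learning estimates and keeps the one with the smallest validation loss. The selected estimate should then be accurate at the dose of interest, or at all doses if a whole curve is reported.

Zhang (2023) studies this question for the series estimator of Izbicki and Lee (2017), whose coefficients are learned by regression. His Theorem 3.1, which builds on Lecué and Mitchell (2012), is an oracle inequality for the error integrated over doses. His Theorem 3.3 states that the cross-validated estimator attains the same rate at a point. We show that the second statement fails under its hypotheses. The natural repair is to replace least squares by a loss designed for pointwise or uniform error, and the subject of this paper is how far any such repair can go.

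Three literatures are close to this question. Friedman (1983) asked which metrics agree with the ranking of forecasts by an expected score, and Nau (1985) showed that the $L^1$ and $L^\infty$ metrics agree with none; see also Fissler and Ziegel (2019). Those results concern exact rankings in the population. They leave open whether a loss can satisfy an oracle inequality with a constant and a remainder. Second, particular criteria are known to fail outside their own metric (Devroye and Lugosi (2001)), and globally optimal tuning can be locally suboptimal (Cai et al. (2007); Arbel et al. (2013)). Localized losses have been developed by Hall and Schucany (1989), Vieu (1991), and Zhang, Ding and Yang (2023). Third, methods that compare candidates in pairs succeed in many norms (Lepski (1990); Birgé (2006); Goldenshluger (2009); Bertin et al. (2016)), including the supremum norm (Maillard (2025)). We are not aware of an earlier rate lower bound for pointwise or uniform selection that covers all losses.

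We prove two such bounds and show that both are sharp. The table reports worst-case squared errors with $n$ validation observations, $p$ candidates and smoothness $\gamma/2$.

| Problem | Best loss (exact order) | Pairwise comparisons (upper bound) |
|---|---|---|
| All doses; smooth candidates, the best with error at most $\varepsilon$ | $(\varepsilon+\log p/n)^{\gamma/(\gamma+1)}$ | $\varepsilon+(\log(np)/n)^{\gamma/(\gamma+1)}$ |
| One dose; two cutoffs, one of them exact at that dose | $J/n+J^{-\gamma}$, with one $J$ for all $\gamma$ | $(\log n/n)^{\gamma/(\gamma+1)}$ for all $\gamma$ |

The first obstruction persists with unlimited validation data and known smoothness. The second also holds, up to logarithmic factors, when all cutoffs compete, as they do in Zhang's algorithm. The loss need not be proper, convex or integrable. The proofs use only the fact that loss differences sum to zero around a cycle of candidates.

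Section 2 gives examples. Section 3 contains the setup, the counterexample and the results for all doses. Section 4 treats a single dose and the tournament, and Section 5 concludes. Proofs are in the appendix.

## 2 Applications

**Example 2.1 (Continuous Difference-in-Differences).** In Zhang (2023), the counterfactual trend at dose $d$ is a weighted mean over untreated units, with weights proportional to $f(d|X)/P(D=0|X)$. Under overlap, the first-stage error that matters is the $L^2(P_X)$ error of $\hat f(d|\cdot)$. A bound for the whole effect curve involves the supremum of this error over $d$. ■

**Example 2.2 (Choosing a Learner).** A researcher holds one conditional density estimate from a random forest and one from a neural network. She may compare them by least squares, by the logarithmic score (for positive estimates), by the continuous ranked probability score, or by a score involving derivatives. By Theorem 3.2, none of these has a better worst-case rate for uniform error than least squares. ■

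**Example 2.3 (Targeted Validation).** If one dose matters, the loss can weight observations by their distance from it. One might hope that a mixture of bandwidths, or a nonlinear transformation of the loss, removes the need to know the smoothness. Theorem 4.1 rules this out. ■

## 3 Selection over All Doses

### 3.1 Setup

Let $Z=(Y,X)$, where $X\sim P_X$ and $Y\in[0,1]$ with the endpoints identified. For a function $g$ of $(y,x)$, write $\|g\|_\infty$ for its supremum norm and put

$$\|g\|_y^2:=\int g^2(y|x)\,dP_X(x),\qquad \|g\|_*:=\sup_y\|g\|_y,\qquad \|g\|_H^2:=\int_0^1\|g\|_y^2\,dy .$$

Let $\mathcal V_J$ be the set of trigonometric polynomials in $y$ of degree less than $J$ with coefficients in $L^2(P_X)$. For $\gamma>0$, let $\mathcal F_\gamma$ be the set of conditional densities with

$$0\le f\le2\qquad\text{and}\qquad \inf_{t\in\mathcal V_J}\|f-t\|_*\le J^{-\gamma/2}\quad\text{for all }J\ge1 .$$

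This corresponds to smoothness $\gamma/2$ in the dose and imposes no smoothness in the covariates. The index $\gamma$ is that of Zhang (2023).

**Assumption 3.1.** *The observations $Z_1,\dots,Z_n$ are i.i.d., $n\ge6$, and $Y$ has conditional density $f\in\mathcal F_\gamma$ given $X$.*

**Definition 3.1 (Loss-Based Selection).** *A loss $\ell$ assigns to each candidate $g$ a measurable real-valued function $z\mapsto\ell(z,g)$. Given a finite dictionary of candidates, $\hat g_\ell$ is the member that minimizes $\sum_{i=1}^n\ell(Z_i,g)$. Ties are broken by a fixed ordering.*

A loss may depend on $n$, on $P_X$, on the target dose and on the entire function $g$, so penalties are included. It may not depend on the data or on the competing candidates.

We treat candidates as fixed functions. Upper bounds then apply conditionally on a training sample. Lower bounds apply to $K$-fold cross-validation for every $K$: if the learners return fixed functions, the $K$-fold criterion is $n^{-1}\sum_i\ell(Z_i,g)$, and averaging over folds returns $\hat g_\ell$.

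Two losses serve as benchmarks. The first is least squares,

$$Q((y,x),g):=\int g^2(t|x)\,dt-2g(y|x).$$

For $p\ge2$ candidates with values in $[0,2]$, it satisfies the standard inequality

$$E\|\hat g_Q-f\|_H^2\le2\min_k\|g_k-f\|_H^2+C\frac{\log p}{n}.\tag{1}$$

The second targets a dose $y$ at resolution $J$:

$$\ell_J^y((Y,X),g):=g^2(y|X)-2g(y|X)\,m_J^y(Y).\tag{2}$$

Unless stated otherwise, $m_J^y(t)=2F_{2J}(t-y)-F_J(t-y)$ is the de la Vallée Poussin kernel, where $F_J(t)=\sum_{|j|<J}(1-|j|/J)e^{2\pi ijt}$ is the Fejér kernel. When a single dose is needed we take $y_0=1/2$. All doses are equivalent by translation.

### 3.2 The Cross-Validated Series Estimator

Given an orthonormal basis $\{\phi_j\}$ and learners $\hat h_j$ of $h_j(X)=E[\phi_j(Y)|X]$, Zhang (2023) forms $\hat f_J=\sum_{j\le J}\hat h_j\phi_j$. He selects $J\le p$ by $K$-fold validation with $Q$ and averages over folds to obtain $\bar f$. The hypotheses of his Theorem 3.3 are as follows.

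**Assumption 3.2.** *(i) The basis, $f$ and $\hat f_1,\dots,\hat f_p$ are uniformly bounded, $K$ is fixed, and $p\gtrsim n^{\delta/(\gamma+1)}$. (ii) $E[(\hat h_j-h_j)^2]\asymp n^{-\delta}$ for all $j$, with $0<\delta\le1$, and the second-moment matrices of $(\hat h_j-h_j)_{j\le J}$, $J\le p$, have bounded condition number. (iii) $\sum_{j>J}E[h_j^2]\lesssim J^{-\gamma}$, and $|\sum_{j>J}h_j(x)\phi_j(y_0)|\le c(x)J^{-\gamma/2}$ for some $c\in L^2(P_X)$.*

That theorem asserts $E\|\bar f-f\|_{y_0}^2=O(n^{-\delta\gamma/(\gamma+1)}\vee\log p/n)$.

**Proposition 3.1.** *For every $\gamma>1$ and $0<\delta\le1$, there are a fixed $f$ and a sequence of learners that satisfy Assumption 3.2 with the trigonometric basis and $p=\lceil n^{\delta/(\gamma+1)}\rceil$, and for which*

$$E\|\bar f-f\|_{y_0}^2\gtrsim n^{-\delta\gamma/(\gamma+2)}.$$

The density in the example is rough only at $y_0$. The oracle inequality (1) forces a small cutoff, and a small cutoff leaves a large bias there. The gap in the original proof is its last step, which uses an integrated oracle inequality to transfer a pointwise bound to the selected cutoff.

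### 3.3 Theoretical Results

Throughout, $\alpha:=10^{-9}$. We have not tried to optimize this constant.

**Theorem 3.1.** *For every $\gamma>0$ there is $c_\gamma>0$ with the following property. For every $P_X$, every $n\ge6$, every $\varepsilon\in(0,1]$ and every loss $\ell$, there are $f,g,g'\in\mathcal F_\gamma$ with values in $[1/2,3/2]$ such that*

$$\|g-f\|_*^2\le\varepsilon,\qquad \|g'-f\|_*^2\ge c_\gamma\,\varepsilon^{\gamma/(\gamma+1)},$$

*and selection from $\{g,g'\}$ satisfies $P_f(\hat g_\ell=g')\ge\alpha$.*

The loss may be designed with knowledge of $\gamma$, $\varepsilon$ and $n$. Taking $\varepsilon$ small and fixed shows that no sequence of losses satisfies a uniform-norm oracle inequality over $\mathcal F_\gamma$ with a fixed leading constant and a vanishing remainder. The two candidates are trigonometric polynomials with a common cutoff, as two learners would produce. They are not nested.

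The exponent is exact. For a selection rule $\hat g$, let $W(\hat g)$ be the supremum of $E_f\|\hat g-f\|_*^2$ over $f\in\mathcal F_\gamma$ and over dictionaries of at most $p$ members of $\mathcal F_\gamma$ with $\min_k\|g_k-f\|_*^2\le\varepsilon$.

**Theorem 3.2.** *Suppose Assumption 3.1 holds, $X$ is uniform on $[0,1]$, $2\le p\le e^n$ and $0<\varepsilon\le1$. With constants depending only on $\gamma$,*

$$\inf_\ell W(\hat g_\ell)\asymp W(\hat g_Q)\asymp\Big(\varepsilon+\frac{\log p}{n}\Big)^{\gamma/(\gamma+1)}.$$

*Moreover, every selection rule, loss-based or not, has $W(\hat g)\gtrsim\varepsilon+(\log p/n)^{\gamma/(\gamma+1)}$.*

Thus least squares is rate-optimal among all losses even for uniform error. As an illustration, take $\gamma=4$, $p$ polynomial in $n$, and $\varepsilon=n^{-4/5}$. The best loss guarantees only $n^{-16/25}$, while the rule in Section 4.2 guarantees $(\log n/n)^{4/5}$.

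**Remark 3.1.** *The proof of Theorem 3.1 gives two further statements. First, for $2<q<\infty$ the squared $L^q$ error of $g'$ is at least $c\,\varepsilon^{(\gamma+2/q)/(\gamma+1)}$, so oracle inequalities also fail in every such norm. Second, if $\ell$ is integrable, the triple can instead be chosen so that $E_f\ell(Z,g')\le E_f\ell(Z,g)$. The failure is therefore present in the population risk.*

## 4 Selection at a Single Dose

### 4.1 Every Loss Has One Bandwidth

A *series dictionary* consists of partial sums, indexed by degree, of one trigonometric series in $y$, all with values in $[1/2,3/2]$. It is *exact* if some member has $\|g-f\|_{y_0}=0$.

Let $R_\gamma(\ell)$ be the supremum of $E_f\|\hat g_\ell-f\|_{y_0}^2$ over $f\in\mathcal F_\gamma$ and exact series dictionaries with two members. Define $R_\gamma^{\rm all}(\ell)$ in the same way, using exact dictionaries that consist of all partial sums of degrees $0,\dots,N$ for some $N\le\sqrt n$. Since the oracle error is zero, these quantities bound from below the remainder of any pointwise oracle inequality, whatever its leading constant.

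**Theorem 4.1.** *There are absolute constants $c,C>0$ such that the following hold for every $P_X$ and $n\ge6$.*

*(i) For every loss $\ell$ there is an integer $J\ge1$ such that*
$$R_\gamma(\ell)\ge c\,(J/n+J^{-\gamma})\qquad\text{for all }\gamma>0 .$$

*(ii) For every loss $\ell$ there is an integer $J\ge1$ such that*
$$R_\gamma^{\rm all}(\ell)\ge c\,(J/n+J^{-\gamma}/\log^2n)\qquad\text{for all }\gamma>0 .$$

*(iii) For all $J\ge1$ and $\gamma>0$, the loss (2) satisfies*
$$R_\gamma(\ell_J^{y_0})\le C(J/n+J^{-\gamma}),\qquad R^{\rm all}_\gamma(\ell_J^{y_0})\le C(J\log n/n+J^{-\gamma}).$$

By (i) and (iii), every loss is matched up to a constant by one kernel loss, at all levels of smoothness at once. Suppose, for instance, that a sequence of losses attains the rate $n^{-\gamma_1/(\gamma_1+1)}$ at one index $\gamma_1$. Then $J\asymp n^{1/(\gamma_1+1)}$, and so

$$R_\gamma(\ell)\gtrsim n^{-\min(\gamma,\gamma_1)/(\gamma_1+1)} .$$

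This is polynomially slower than $n^{-\gamma/(\gamma+1)}$ at every $\gamma\ne\gamma_1$.

Part (ii) covers Algorithm 1 of Zhang (2023) with $Q$ replaced by any loss. Its proof considers one dictionary at a time, so it remains true if the loss is chosen after the dictionary is seen.

### 4.2 Pairwise Comparisons

A loss makes the comparison of two distant candidates equal to a sum of comparisons of nearby ones. The following rule drops this constraint and gives each pair its own resolution. It is a tournament of the type in Birgé (2006); Maillard (2025) uses related scale-dependent tests.

**Algorithm 4.1.** *Take candidates $g_1,\dots,g_p$, a finite set of doses $\mathbf Y_0$ and a constant $\kappa>0$. Put $\lambda=\log(np|\mathbf Y_0|)$.*

- *Step 1: for each $k,l$ and $y\in\mathbf Y_0$, compute*
$$\hat d_{kl}^2(y)=\frac1n\sum_i\big(g_k(y|X_i)-g_l(y|X_i)\big)^2,\qquad J_{kl}(y)=\min\{n,\,1+\lfloor\kappa n\hat d_{kl}^2(y)/\lambda\rfloor\}.$$
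- *Step 2: say that $l$ beats $k$ at $y$ if $\sum_i\ell_J^y(Z_i,g_l)\le\sum_i\ell_J^y(Z_i,g_k)$ for $J=J_{kl}(y)$.*
- *Step 3: return $\hat g=g_{\hat k}$, where $\hat k$ minimizes $\Gamma(k):=\max\{\hat d_{kl}^2(y): l\text{ beats }k\text{ at }y\}$.*

The next result allows any outcome space with dominating measure $\nu_Y$, and general weights in (2).

**Theorem 4.2.** *Let the data be i.i.d. with $n\ge6$, and let $f$ and the candidates be bounded in absolute value by $M$. Suppose that for all $J\ge1$ and $y\in\mathbf Y_0$,*

$$\|m_J^y\|_\infty\le\Lambda J,\qquad\int(m_J^y)^2d\nu_Y\le\Lambda J,\qquad\big\|E[m_J^y(Y)|X]-f(y|X)\big\|_{L^2(P_X)}\le DJ^{-\gamma/2}.$$

*There are $\kappa=\kappa(M,\Lambda)$ and $C=C(M,\Lambda,D)$ such that Algorithm 4.1 satisfies*

$$E\max_{y\in\mathbf Y_0}\|\hat g-f\|_y^2\le C\min_k\max_{y\in\mathbf Y_0}\|g_k-f\|_y^2+C(\lambda/n)^{\gamma/(\gamma+1)} .$$

The algorithm uses neither $\gamma$, $D$ nor $P_X$.

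**Corollary 4.1.** *(i) Under Assumption 3.1, with $\mathbf Y_0$ an equispaced grid of $7n$ points,*
$$W(\hat g)\lesssim\varepsilon+(\log(np)/n)^{\gamma/(\gamma+1)}.$$

*(ii) Under Assumption 3.2, run Algorithm 4.1 on each validation fold with $\mathbf Y_0=\{y_0\}$ and $m_J^{y_0}=\sum_{j\le J}\phi_j(y_0)\phi_j$. The average $\tilde f$ of the $K$ selected estimators satisfies*
$$E\|\tilde f-f\|_{y_0}^2\lesssim n^{-\delta\gamma/(\gamma+1)}+(\log(np)/n)^{\gamma/(\gamma+1)} .$$

Part (i) matches the lower bound for all selection rules in Theorem 3.2 when $\log p\gtrsim\log n$. Part (ii) recovers the rate stated by Zhang (2023) when $\delta<1$ and $p$ is polynomial in $n$.

## 5 Conclusion

For arbitrary candidates, no loss improves on the uniform-error rate of least squares, and no loss adapts to smoothness at a single dose. Pairwise comparisons do both, at a logarithmic cost. Our lower bounds are worst-case over learners, so they leave room for cross-validation to succeed with a particular family of estimators. They also do not cover losses built from a pilot estimate of $f$, and they concern the conditional density itself and not the treatment effects computed from it.

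## A Proofs

Write $\mu=\mathrm{Leb}\otimes P_X$, so that $Z$ has density $f$ with respect to $\mu$. We use three elementary facts.

**(F1)** Let $w$ be a trigonometric polynomial in $y$ of degree at most $J$, with zero integral in $y$ and $\|w\|_\infty\le J^{-\gamma/2}/2$. Then $1+w\in\mathcal F_\gamma$, since it can be approximated by $1$ in $\mathcal V_1,\dots,\mathcal V_J$ and by itself afterwards. Its values lie in $[1/2,3/2]$.

**(F2)** The kernel $m_J^y$ reproduces $\mathcal V_J$ and satisfies $\int|m_J^y|\le3$, $\|m_J^y\|_\infty\le5J$ and $\int(m_J^y)^2\le15J$. Hence, for $f\in\mathcal F_\gamma$,
$$\Big\|\int m_J^y(t)f(t|\cdot)\,dt-f(y|\cdot)\Big\|_{L^2(P_X)}\le4J^{-\gamma/2}.$$

**(F3)** Put $c_j(y)=\cos2\pi j(y-y_0)$, $u=c_1$ and $v_J=J^{-1}\sum_{j=1}^Jc_j$. Then $v_J(y_0)=\|v_J\|_\infty=1$ and $\|v_J\|_H^2=1/(2J)$.

For completeness we recall why (1) holds. The variable $Q(Z,g_k)-Q(Z,f)$ is bounded, has mean $e_k=\|g_k-f\|_H^2$, and has second moment at most $Ce_k$. By Bernstein's inequality, with probability at least $1-2pe^{-t}$ every sample mean is within $e_k/3+Ct/n$ of $e_k$. On that event the selected index has $e_{\hat k}\le2\min_ke_k+3Ct/n$. Integrating over $t$ gives (1).

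### A.1 Proof of Proposition 3.1

Let $X$ be uniform on $[0,1]$ and independent of $Y$. Use the basis $\phi_1=1$, $\phi_{2j}=\sqrt2c_j$, $\phi_{2j+1}=\sqrt2\sin2\pi j(y-y_0)$. Let
$$f=1+b\sum_{j\ge1}j^{-1-\gamma/2}c_j,\qquad \hat h_j=h_j+n^{-\delta/2}r_j(x),$$
where $b>0$ is small enough that $|f-1|\le1/2$, and the $r_j$ are the Rademacher functions.

The error matrices equal $n^{-\delta}I$. Since $\gamma>1$, we have $pn^{-\delta/2}\to0$, so all $\hat f_J$ with $J\le p$ take values in $[0,2]$ for large $n$. Also
$$\sum_{j>J}h_j^2\asymp J^{-\gamma-1},\qquad\sum_{j>J}h_j\phi_j(y_0)\asymp J^{-\gamma/2}.$$
Thus Assumption 3.2 holds, and $\bar f=\hat f_{\hat J}$.

We have $\|\hat f_J-f\|_H^2\asymp Jn^{-\delta}+J^{-\gamma-1}$. Inequality (1) gives $n^{-\delta}E\hat J\lesssim n^{-\delta(\gamma+1)/(\gamma+2)}$, that is, $E\hat J\lesssim n^{\delta/(\gamma+2)}$. Since the $r_j$ have mean zero, $\|\hat f_J-f\|_{y_0}^2\gtrsim J^{-\gamma}$ for every $J$. By Jensen's inequality,
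$$E\|\bar f-f\|_{y_0}^2\gtrsim(E\hat J)^{-\gamma}\gtrsim n^{-\delta\gamma/(\gamma+2)}.\qquad■$$

### A.2 A Linearization Lemma

A loss need not be integrable, so we clip each loss difference at its own scale. Truncation of this kind is familiar from the study of sums of independent variables; see Hitczenko and Montgomery-Smith (2001).

For an ordered pair $(g,g')$, let $\psi=\ell(\cdot,g')-\ell(\cdot,g)$, and let $\zeta$ be the midpoint of its interval of $\mu$-medians. Define
$$\sigma_{g,g'}=\sigma:=\inf\Big\{s>0:\ n\int\min\{1,(\psi-\zeta)^2/s^2\}\,d\mu\le1\Big\}.$$
Let $\tilde\psi$ be $\psi-\zeta$ clipped to $[-\sigma,\sigma]$, and put
$$B_{g,g'}(w)=B(w):=n\int\tilde\psi\,w\,d\mu .$$
Reversing the pair preserves $\sigma$ and changes the signs of $\zeta$ and $B$. The integral in the definition of $\sigma$ is continuous in $s$, so, including when $\sigma=0$,
$$n\int\tilde\psi^2d\mu=\sigma^2,\qquad\mu(|\psi-\zeta|>\sigma)\le1/n.\tag{3}$$

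**Lemma A.1.** *Let $n\ge6$.*

*(a) Let $f,f'$ be densities with values in $[1/2,3/2]$. Suppose selection from $\{g,g'\}$ has $P_f(\hat g_\ell\ne g)<\alpha$ and $P_{f'}(\hat g_\ell\ne g')<\alpha$. Then*
$$n\zeta+B(f)>0>n\zeta+B(f')\qquad\text{and}\qquad0<\sigma\le6B(f-f').$$

*(b) $|B(w)|\le\sqrt n\,\sigma\|w\|_H$.*

*(c) If $g_0,g_1,\dots,g_r=g_0$ is a cycle with $r\le4$, and $\int w\,d\mu=0$, then*
$$\Big|\sum_{j=1}^rB_{g_{j-1},g_j}(w)\Big|\le8\|w\|_\infty\sum_{j=1}^r\sigma_{g_{j-1},g_j}.$$

*Proof.* (a) Suppose $\sigma=0$. Under either law, all $\psi(Z_i)$ equal $\zeta$ with probability at least $(1-\frac3{2n})^n>1/6$. On that event the same candidate is selected under both laws, which contradicts the hypothesis. So $\sigma>0$, and we may rescale to $\sigma=1$.

Let $\theta$ and $V$ be the mean and variance of $\tilde\psi$ under $f$. By (3), $E_f\tilde\psi^2\le3/(2n)$, so $|\theta|\le1/2$. Zero is a $\mu$-median of $\tilde\psi$, and a mean lies within one standard deviation of a median. Therefore
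$$V\ge\tfrac12\mathrm{Var}_\mu(\tilde\psi)\ge\tfrac14\int\tilde\psi^2d\mu=\tfrac1{4n}.$$

Consider the density $q=f(1-\tilde\psi)/(1-\theta)\le4f$. It satisfies
$$\int\frac{q^2}{f}d\mu=1+\frac V{(1-\theta)^2}\le1+\frac6n,\qquad E_q\tilde\psi=\theta-\frac V{1-\theta}\le\theta-\frac1{6n},\qquad E_q\tilde\psi^2\le\frac6n .$$
Cantelli's inequality gives $P_q(\sum_i\tilde\psi(Z_i)<n\theta-1/12)\ge1/865$. Since $q$ vanishes where $\tilde\psi=1$, we have $\psi-\zeta\le\tilde\psi$ almost surely under $q$. Changing measure by the Cauchy–Schwarz inequality,
$$P_f\Big(\sum_i\psi(Z_i)<n\zeta+n\theta-\tfrac1{12}\Big)\ge865^{-2}e^{-6}>\alpha .$$
A negative sum selects $g'$, so $n\zeta+n\theta>1/12$. On the original scale, $n\zeta+B(f)>\sigma/12$. The reversed pair gives $n\zeta+B(f')<-\sigma/12$, and subtracting finishes (a).

(b) This follows from (3) and the Cauchy–Schwarz inequality.

(c) Let $S$ be the sum of the scales. The unclipped differences sum to zero around the cycle. By (3), the sum of the clipped differences therefore equals a constant outside a set of measure at most $4/n<1$. This sum is bounded by $S$ in absolute value, and hence so is the constant. Subtracting the constant does not change the integral against $w$, which leaves at most $n\cdot(4/n)\cdot2S\|w\|_\infty$. ■

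### A.3 Proof of Theorem 3.1 and Remark 3.1

We pass between two distant candidates in two ways, by many sign changes and by a few small rotations, and show that no accurate loss is compatible with both. Comparing diagonals with edges in this way is in the spirit of Enflo (1969). The control of additivity errors by repeated halving resembles arguments for quasi-linear maps (Kalton (1978)).

*Step 1: Candidates.* Let
$$N=9^r,\qquad\eta=\pi3^{-r},\qquad\rho=6\eta,\qquad A=\tfrac14(4N)^{-\gamma/2},\qquad\vartheta=\frac{1-96A}{1+96A}.$$
Choose $r_0(\gamma)$ so that $\rho\le1/4$, $192A\le1/4$ and $\vartheta^{4r}\ge1/2$ for all $r\ge r_0$. Take the smallest $r\ge r_0$ with $A^2\rho^2\le\varepsilon$. Then $N\asymp\varepsilon^{-1/(\gamma+1)}$ and $A^2\asymp\varepsilon^{\gamma/(\gamma+1)}$.

Products in $\mathbf C^N$ are taken coordinatewise, and $|z|:=\max_k|z_k|$. If $x_1,\dots,x_{2N}$ are the real and imaginary parts of $z$, put
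$$Tz(y):=\frac{\cos(4\pi Ny)}{2N}\sum_{j=1}^{2N}x_jF_{2N}\Big(y-\frac j{2N}\Big).$$
This polynomial has mean zero and degree less than $4N$, and it equals $x_j$ at $j/(2N)$. The normalized Fejér translates are nonnegative and sum to one. Hence $|z|/\sqrt2\le\|Tz\|_\infty\le|z|$. By (F1), $g_z:=1+A\,Tz\in\mathcal F_\gamma$ whenever $|z|\le2$.

Let $G$ be the finite group of vectors whose coordinates are $(2\cdot3^r)$-th roots of unity. Call $a\in G$ *large* if $|1-a|\ge\sqrt2$. In that case $\bar a=a^{-1}$ is also large. For $z\in G$, large $a$ and $|w|\le\rho$, the triple
$$f=g_{z+w},\qquad g=g_z,\qquad g'=g_{za}$$
has $\|g-f\|_*\le A\rho$ and $\|g'-f\|_*\ge A/2$. It suffices to find one such triple with $P_f(\hat g_\ell=g')\ge\alpha$. Suppose there is none.

*Step 2: Averaging.* For large $a$, define a real-linear functional on $\mathbf C^N$ and two numbers:
$$b_a(w):=\frac1{\#G}\sum_{z\in G}B_{g_z,g_{za}}(T(zw)),\qquad\mathcal E_a:=b_a(1-a),\qquad\|b_a\|:=\max_{|w|\le1}b_a(w).$$
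Apply Lemma A.1(a) to the pair $(g_z,g_{za})$ with truths $g_{z-zw}$ and $g_{za+zw}$, where $|w|\le\rho$, and average over $z$. This gives
$$0<\frac1{\#G}\sum_z\sigma_{g_z,g_{za}}\le6A\,b_a(1-a-2w).$$
Taking $w=0$ shows that the average scale is at most $6A\mathcal E_a$. Optimizing over $w$ gives
$$\mathcal E_a>0,\qquad2\rho\|b_a\|\le\mathcal E_a\le2\|b_a\|.\tag{4}$$

Next apply Lemma A.1(c), with the function $T(zw)$, to the cycles $(z,za,zaa')$, $(z,za,za^2,za^3)$ and $(z,za,zaa',za')$. Average over $z$ and use the invariance of the average under multiplication. Whenever all subscripts below are large,
$$|b_{aa'}(w)-b_a(w)-b_{a'}(\bar aw)|\le48A|w|(\mathcal E_a+\mathcal E_{a'}+\mathcal E_{aa'}),\tag{5}$$
$$|b_{a^3}(w)-b_a((1+\bar a+\bar a^2)w)|\le48A|w|(3\mathcal E_a+\mathcal E_{a^3}),\tag{6}$$
$$|b_a((1-\bar a')w)-b_{a'}((1-\bar a)w)|\le96A|w|(\mathcal E_a+\mathcal E_{a'}).\tag{7}$$

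*Step 3: Sign changes.* For nonempty $S\subseteq\{1,\dots,N\}$, let $\tau_S=1-2\cdot\mathbf 1_S$, which is large. Antisymmetry of $B$ gives $b_{\tau_S}(w)=-b_{\tau_S}(\tau_Sw)$. So $b_{\tau_S}$ depends only on the coordinates in $S$, and $b_{\tau_S}(1)=\mathcal E_{\tau_S}/2$.

For disjoint nonempty $S,S'$, inequality (5) with $w=1$ now yields
$$\mathcal E_{\tau_{S\cup S'}}\ge\vartheta\,(\mathcal E_{\tau_S}+\mathcal E_{\tau_{S'}}).$$
Any $S$ is reduced to singletons by at most $4r$ rounds of halving, so $\mathcal E_{\tau_S}\ge\frac12\sum_{k\in S}\mathcal E_{\tau_{\{k\}}}$. Let $k$ minimize $\mathcal E_{\tau_{\{k\}}}$, and write $\tau=\tau_{\{k\}}$. Since $-\tau$ changes the sign of all the other coordinates,
$$\mathcal E_{-\tau}\ge\frac{N-1}2\,\mathcal E_\tau.\tag{8}$$

*Step 4: Rotations.* Let $a=e^{i\eta}\tau$. Each $a^{3^j}=e^{i3^j\eta}\tau$ is large, because $|1+e^{i\varphi}|^2+|1-e^{i\varphi}|^2=4$ for all $\varphi$. Also $a^{3^r}=-\tau$.

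By (6) and the last inequality in (4), cubing multiplies the norm of the functional by at most $3/\vartheta$. Hence
$$\mathcal E_{-\tau}\le2\|b_{-\tau}\|\le4\cdot3^r\|b_a\|\le\frac{4\cdot3^r}{12\eta}\,\mathcal E_a=\frac N{3\pi}\,\mathcal E_a.\tag{9}$$

*Step 5: Comparison.* Let $w=(1+i\tan(\eta/2))\mathbf 1_{\{k\}}$. Then
$$(1-\bar a)w=1-\tau,\qquad(1-\tau)w=2w,\qquad|w|\le2,\qquad|1-a-2w|\le3\eta .$$
Using (7) with $a'=\tau$, together with (4),
$$\mathcal E_a\le b_a(2w)+3\eta\|b_a\|\le\mathcal E_\tau+\tfrac14(\mathcal E_a+\mathcal E_\tau)+\tfrac14\mathcal E_a .$$
Thus $\mathcal E_a\le\frac52\mathcal E_\tau$. Combining this with (8) and (9) gives $(N-1)/2\le5N/(6\pi)$, which is false for $N\ge9$. This proves the theorem.

*Proof of the remark.* The difference $g'-f$ is a trigonometric polynomial of degree less than $4N$. By Bernstein's inequality for derivatives, its absolute value is at least $A/4$ on an interval of length $c/N$. This gives the $L^q$ bound.

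For integrable $\ell$, suppose every triple in Step 1 has $E_f\ell(Z,g')>E_f\ell(Z,g)$, and redefine $B(w)=\int\psi w\,d\mu$. Then $b_a(1-a-2w)>0$ for $|w|\le\rho$, so (4) holds. The left sides of (5)–(7) vanish, and Steps 3–5 give the same contradiction. ■

### A.4 Proof of Theorem 3.2

For $f,g\in\mathcal F_\gamma$ and every $J\ge1$, (F2) gives
$$\|g-f\|_*\le\sqrt{15J}\,\|g-f\|_H+8J^{-\gamma/2}.$$
Optimizing over $J$ yields $\|g-f\|_*^2\lesssim\|g-f\|_H^{2\gamma/(\gamma+1)}$. The upper bound for $\hat g_Q$ follows from (1) and Jensen's inequality.

For the bound on all rules, let $J=\lceil(n/\log p)^{1/(\gamma+1)}\rceil$ and $A=J^{-\gamma/2}/4$. Use $f_k=1+Av_J(y)r_k(x)$, $k\le p$, both as the dictionary and as the possible truths, where the $r_k$ are Rademacher functions. These densities lie in $\mathcal F_\gamma$, and $\|f_k-f_l\|_{y_0}^2=2A^2$ for $k\ne l$. The Kullback–Leibler divergence between two sample laws is at most
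$$2n\|f_k-f_l\|_H^2=2nA^2/J\le\tfrac18\log p .$$
Fano's inequality for $p\ge3$, or Pinsker's for $p=2$, gives $W(\hat g)\gtrsim A^2\asymp(\log p/n)^{\gamma/(\gamma+1)}$. The dictionary $\{1\}$ with $f=1+\frac12\sqrt\varepsilon\,u$ gives $W(\hat g)\ge\varepsilon/4$.

Finally, Theorem 3.1 gives $W(\hat g_\ell)\ge\alpha c_\gamma\varepsilon^{\gamma/(\gamma+1)}$ for every loss. Together with the bound on all rules, this matches the upper bound. ■

### A.5 Proof of Theorem 4.1

Steps 1–3 apply to both (i) and (ii). Let $R_\infty$ be the supremum that defines $R_\gamma$ or $R_\gamma^{\rm all}$, respectively, with the truth restricted to $\{1+tu:|t|\le1/2\}$. This family lies in every $\mathcal F_\gamma$, so $R_\infty$ is a lower bound for the corresponding risk at every $\gamma$.

*Step 1: The bandwidth of a loss.* Let $t=1/(6\sqrt n)$, and use $\{1+tu,1\}$ as the dictionary and as the possible truths. If both error probabilities were below $\alpha$, Lemma A.1(a) and (b) would give $0<\sigma\le6tB(u)\le\sigma/\sqrt2$. Hence $R_\infty\ge\alpha/(36n)$. Define
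$$\Delta^2:=2R_\infty/\alpha\ge\frac1{18n},\qquad J:=\lceil288n\Delta^2\rceil,\qquad v:=v_J .$$
Then $J$ does not depend on $\gamma$, and $R_\infty\ge cJ/n$. It remains to prove the lower bound $cJ^{-\gamma}/L^2$. Here $L=1$ in (i), and $L=C_0\log n$ in (ii) for a large absolute constant $C_0$.

*Step 2: A chain of partial sums.* Let $A_0=J^{-\gamma/2}/(5000L)$. If $\Delta>A_0$, then $R_\infty\ge\alpha A_0^2/2$ and we are done. Otherwise let $N=\lfloor A_0/\Delta\rfloor\le\sqrt n$ and $A=N\Delta\in[A_0/2,A_0]$. For $0\le k\le N$, put
$$g_k=1+\Delta\sum_{j=1}^kc_j,\qquad f_k=1+k\Delta u .$$
Both equal $1+k\Delta$ at $y_0$. Under $f_k$, selecting any other $g_l$ costs at least $\Delta^2$. By Markov's inequality, $g_k$ loses a given pairwise comparison with probability at most $\alpha/2$. In case (ii) we use here that the overall winner wins each of its pairwise comparisons.

For $k<l$, write $B_{kl}=B_{g_l,g_k}$ and $\sigma_{kl}=\sigma_{g_l,g_k}$. Lemma A.1(a) gives
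$$0<\sigma_{kl}\le6(l-k)\Delta\,B_{kl}(u).\tag{10}$$

*Step 3: Every comparison responds weakly to $v$.* We claim that
$$B_{kl}(v)\le\tfrac12B_{kl}(u)\qquad\text{for all }k<l.\tag{11}$$
Put $\rho_0=1/4$ and $\rho_j=\rho_{j-1}+288\cdot2^j\Delta$. If $2^j\le2N$, then $\rho_j\le1/4+1152A\le1/2$. It suffices to show, for such $j$, that $B_{kl}(v)\le\rho_jB_{kl}(u)$ whenever $l-k\le2^j$.

For $j=0$, Lemma A.1(b) and (10) give
$$B_{kl}(v)\le6\Delta\sqrt{n/(2J)}\,B_{kl}(u)\le\tfrac14B_{kl}(u).$$

For $j\ge1$ and $l-k\ge2$, split $[k,l]$ at an integer $s$ into two pieces of length at most $2^{j-1}$. Put $t=2^j\Delta$ and $\beta=B_{ks}(u)+B_{sl}(u)$. For mean-zero $w$, Lemma A.1(c) and (10) give
$$|B_{kl}(w)-B_{ks}(w)-B_{sl}(w)|\le48t\|w\|_\infty\,(B_{kl}(u)+\beta).$$
Since $48t\le1/3$, taking $w=u$ shows that $\beta\le2B_{kl}(u)$. Now take $w=v-\rho_{j-1}u$, for which $\|w\|_\infty\le2$. By induction $B_{ks}(w)\le0$ and $B_{sl}(w)\le0$, so $B_{kl}(w)\le288tB_{kl}(u)$. This proves (11).

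*Step 4: Two cutoffs.* The densities $f=1+Av$ and $f'=1+A(u-v)$ belong to $\mathcal F_\gamma$ by (F1). At $y_0$ they equal $g_N$ and $g_0$, respectively. By (11),
$$B_{0N}(f-f')=A\,(2B_{0N}(v)-B_{0N}(u))\le0 .$$
Lemma A.1(a) then shows that selection from $\{g_0,g_N\}$ is wrong with probability at least $\alpha$ under $f$ or under $f'$. Hence $R_\gamma(\ell)\ge\alpha A^2$, which proves (i).

*Step 5: All cutoffs.* For $k\le N/2$, let $\psi_k,\tilde\psi_k,\zeta_k,\sigma_k,B_k$ refer to the pair $(g_N,g_k)$. Put $U_k=6AB_k(u)$, so that $U_k\ge\sigma_k>0$ by (10). Lemma A.1(a) gives
$$0<n\zeta_k+B_k(f_N)<B_k(f_N-f_k)\le U_k/6.\tag{12}$$

Let $\Omega=\bigcup_{k\le N/2}\{\psi_k-\zeta_k<-16U_k\}$. We first show that $\mu(\Omega)\le1/n$. Otherwise, since $\mu$ has no atoms, there is $\Omega'\subseteq\Omega$ of measure $1/n$. Under $f_N$, condition on $Z_i=z\in\Omega'$, and let $k$ be the first index that witnesses $z\in\Omega$. Two facts hold for the other $n-1$ observations:

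- They all avoid $\Omega'\cup\{|\psi_k-\zeta_k|>\sigma_k\}$ with probability at least $(1-3/n)^n\ge2^{-6}$.
- The sum of their values of $\tilde\psi_k$ has mean at most $B_k(f_N)+\sigma_k$ and variance at most $\frac32\sigma_k^2$. By Chebyshev's inequality, it exceeds $B_k(f_N)+15\sigma_k$ with probability at most $2^{-7}$.

By (12), with conditional probability at least $2^{-7}$, the point $Z_i$ is the only observation in $\Omega'$ and $\sum_j\psi_k(Z_j)<0$. These events are disjoint over $i$, and on each of them $g_N$ is not selected. Their total probability is at least $2^{-8}>\alpha$, whereas Markov's inequality bounds it by $\alpha/2$. So $\mu(\Omega)\le1/n$.

Now let the truth be $f=1+LA(u-v)\in\mathcal F_\gamma$, for which $g_0$ is exact. By (11) and (12),
$$n\zeta_k+B_k(f)\ge(L/2-1)\,U_k/6.\tag{13}$$
With probability greater than $1/6$, no observation lies in $\Omega$. Outside $\Omega$,
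$$\psi_k-\zeta_k\ge\xi_k:=\tilde\psi_k-16U_k\mathbf 1\{|\psi_k-\zeta_k|>\sigma_k\}.$$
By (3), we have $|\xi_k|\le17U_k$, $nE_f\xi_k\ge B_k(f)-24U_k$ and $nE_f\xi_k^2\le CU_k^2$. Bernstein's inequality and a union bound show that, with probability at least $11/12$,
$$\sum_i\xi_k(Z_i)\ge B_k(f)-C_1U_k\log n\qquad\text{for all }k\le N/2,$$
where $C_1$ is absolute and does not depend on $C_0$.

Choose $C_0$ so that $(L/2-1)/6>C_1\log n$. By (13), with probability at least $1/12$, the candidate $g_N$ has strictly smaller empirical loss than every $g_k$ with $k\le N/2$. The selected candidate then has error at least $A/2$ at $y_0$. Thus $R^{\rm all}_\gamma(\ell)\ge A^2/48$, which proves (ii).

*Step 6: Upper bound.* For candidates $g,g'$ and a dose $y$, put $d=\|g'-g\|_y$ and $\psi=\ell_J^y(\cdot,g')-\ell_J^y(\cdot,g)$. With the candidates evaluated at $(y,X)$, we have $\psi=(g'-g)(g'+g-2m_J^y(Y))$. Therefore
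$$E\psi\ge d^2-2d\big(\|g-f\|_y+DJ^{-\gamma/2}\big),\qquad|\psi|\le CJ,\qquad E\psi^2\le CJd^2,\tag{14}$$
where $D=4$ by (F2).

Let $g$ be exact and $d\ge16J^{-\gamma/2}$. Then $E\psi\ge d^2/2$, and by Bernstein's inequality $g'$ is selected with probability at most $e^{-cnd^2/J}$. With $p\ge2$ candidates, the squared error thus exceeds $t\ge256J^{-\gamma}$ with probability at most $pe^{-cnt/J}$. Integrating over $t$ gives the bound $C(J^{-\gamma}+J\log p/n)$, which proves (iii). ■

### A.6 Proof of Theorem 4.2

We may assume $\lambda\le n$, since the claim is otherwise trivial. Let $k^*$ attain the minimum in the theorem, and call that minimum $e_*$. Put
$$r=(\lambda/n)^{\gamma/(\gamma+1)},\qquad J^*=\lceil(n/\lambda)^{1/(\gamma+1)}\rceil\le n .$$

The bounds (14) hold under the present assumptions, with $C$ depending on $M$ and $\Lambda$. Apply Bernstein's inequality and a union bound over pairs, doses and $J\le n$. With probability at least $1-1/n$, in all these cases,
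$$\Big|\frac1n\sum_i\psi(Z_i)-E\psi\Big|\le\frac{d^2}4+\frac{C_1J\lambda}n,\qquad|\hat d^2-d^2|\le\frac{d^2}2+\frac{C_1\lambda}n,$$
where $C_1=C_1(M,\Lambda)$. Work on this event and set $\kappa=1/(6C_1)$. At the resolution chosen by the algorithm, the first deviation is at most $d^2/2+C\lambda/n$.

Suppose $l$ beats $k^*$ at $y$. If $J_{k^*l}(y)<J^*$, the definition of $J_{k^*l}$ gives $\hat d^2\le J^*\lambda/(\kappa n)\le Cr$. Otherwise (14) gives
$$0\ge d^2/2-2d(\sqrt{e_*}+D\sqrt r)-Cr ,$$
so $d^2\le C(e_*+r)$. In both cases $\hat d^2\le C(e_*+r)$, and therefore $\Gamma(k^*)\le C(e_*+r)$.

At each $y\in\mathbf Y_0$, one of $\hat k$ and $k^*$ beats the other. Hence
$$\hat d^2_{\hat kk^*}(y)\le\max\{\Gamma(\hat k),\Gamma(k^*)\}=\Gamma(k^*).$$
The triangle inequality gives $\max_y\|\hat g-f\|_y^2\le C(e_*+r)$. The complementary event contributes at most $4M^2/n\le Cr$. ■

### A.7 Proof of Corollary 4.1

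(i) Theorem 4.2 applies by (F2). The function $\hat g-f$ is within $3n^{-\gamma/2}$ of some $t\in\mathcal V_n$ in the norm $\|\cdot\|_*$. Apply Bernstein's inequality for derivatives to $y\mapsto\int t(y|x)\xi(x)\,dP_X(x)$ for each unit vector $\xi\in L^2(P_X)$. Every dose is within $1/(14n)$ of the grid, so
$$\|t\|_*\le\max_{y\in\mathbf Y_0}\|t\|_y+\tfrac\pi7\|t\|_* .$$
It follows that $\|\hat g-f\|_*\le2\max_{y\in\mathbf Y_0}\|\hat g-f\|_y+9n^{-\gamma/2}$, which proves the claim.

(ii) The weights satisfy the conditions of Theorem 4.2 by orthonormality, boundedness of the basis and Assumption 3.2(iii). By Assumption 3.2(ii), the largest eigenvalue of each error matrix is $O(n^{-\delta})$. Hence $E\|\hat f_J-f\|_{y_0}^2\lesssim Jn^{-\delta}+J^{-\gamma}$ for deterministic $J\le p$, as in Zhang (2023).

Apply Theorem 4.2 conditionally on each training sample, and bound the minimum by the term with $J\asymp n^{\delta/(\gamma+1)}$. Taking expectations and using convexity of the squared norm to average over folds completes the proof. ■
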